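# Slimmable Training Recovers Every Two-Layer ReLU Teacher in a Core of the Same Width

Claude

*Autonomous unpublished manuscript*

## Abstract

A small network is often trained as a masked part of a larger one, and it can end up better than when it is trained alone. Existing analyses of masked training establish stationarity, which cannot account for this gain. We prove that joint training can turn failure into exact recovery. Let the labels come from any two-layer ReLU network with $k$ neurons, a linear skip connection and Gaussian inputs. Train a slimmable network whose smallest member, the core, has exactly $k$ neurons, and let the other neurons decay towards their initialization. For suitable widths and mask probabilities, gradient flow takes the core to the teacher with probability arbitrarily close to one. This holds even for initializations from which the core alone fails with probability one. The reason is that the wider networks change the loss seen by the core into an electrostatic energy. The result is qualitative: the widths are finite, but we do not bound them.

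## 1 Introduction

Neural networks are often trained at one size and deployed at a smaller one. Slimmable training (Yu et al., 2019) prepares for this by training nested sub-networks with shared weights. Mohtashami, Jaggi and Stich (2022) placed such methods in a general template, partial SGD, and used it to alternate between a core and a super-network. One might expect the core to suffer from sharing its weights. Instead, their low-rank Transformer improved from 17.95 to 24.03 BLEU. They suggested that joint training shapes a lottery ticket, which otherwise has to be searched for after training (Frankle and Carbin, 2019).

Their convergence theorem does not explain this observation. It bounds gradient norms under alignment criteria, and a core trained alone also reaches a stationary point. The question is which stationary point is reached. Narrow ReLU networks have spurious local minima (Safran and Shamir, 2018), while wide ones are much easier to train. Can a narrow sub-network, fixed in advance, inherit the trainability of the wide network around it?

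We show that it can, even when it has no spare neuron.

**Contributions.**

- We prove global convergence of a width-$k$ core to an arbitrary width-$k$ teacher (Theorem 1). The teacher may have outer weights of both signs and more neurons than input dimensions. The method is gradient flow on one fixed objective, or partial SGD with a small stepsize. It uses no pruning, restarts or data-dependent initialization.
- We show that the same core, initialized in the same way, can fail when trained alone (Proposition 2).
- We identify the mechanism. The wide networks make the core measure its error with the inverse of their tangent kernel. In this norm, ReLU neurons interact like screened electric charges.
- We give a short analogue for low-rank layers, where a full-rank branch with weight decay removes all spurious local minima (Proposition 3).

## 2 Related Work

Analyses of sub-network training typically give conditional stationarity (Mohtashami et al., 2022) or convergence to a neighborhood of a solution (Shulgin and Richtárik, 2023). For linear networks, nested training is known to recover the singular value decomposition (Horváth et al., 2021). Cai et al. (2022) observed that small nonlinear models improve when trained inside wider ones.

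In the teacher–student setting, global guarantees for ReLU networks usually concern wide students (Chizat and Bach, 2018; Akiyama and Suzuki, 2021; Zhou and Ge, 2024). They rely on the initial neurons covering the relevant directions, so the neurons that end up representing the teacher are not known in advance. At matching width, Ge et al. (2018) design an objective for teachers with linearly independent neurons. Zimmermann et al. (2026) use a skip connection to exclude spurious minima with non-negative outer weights for planar teachers. We know of no earlier result in which $k$ prescribed, randomly initialized ReLU neurons converge to an arbitrary teacher of width $k$.

The closest idea is due to Panigrahy et al. (2017). They view neurons as charges and apply Earnshaw's theorem to potentials satisfying $\Delta u=cu$. To obtain such a potential they construct a special activation. They then learn random teachers one neuron at a time with a second-order method, with an explicit iteration bound. We borrow their electrostatic viewpoint. Here the potential is produced by joint training with the ordinary ReLU and squared loss, and all neurons move simultaneously.

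For flows of densities, Boufadène and Vialard (2023) and Chizat et al. (2026) prove global convergence for the Coulomb energy. The latter identify the ReLU loss with a weaker Sobolev norm, for which their guarantee is local. Joint training takes the core from the second kind of energy to the first.

Our additional neurons operate in the lazy regime (Jacot et al., 2018; Chizat et al., 2019), where decay towards the initialization gives kernel ridge regression (Hu et al., 2020). The core is not lazy.

## 3 Convergence Analysis

Let $d\ge3$ and let $\mathbb S$ be the unit sphere in $\mathbb R^d$. Inputs are $z\sim\mathcal N(0,I_d)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathcal H=L^2(\mathcal N(0,I_d))$, and $|\cdot|$ for the Euclidean norm. Put $\sigma_w(z)=\max\{w^\top z,0\}$.

### 3.1 Slimmable Training

The parameters $\mathbf x$ consist of a skip connection $\beta\in\mathbb R^d$ and neurons $\theta_i=(a_i,w_i)$. Widths $k=m_0<m_1<\dots<m_J$ define the nested networks
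$$N_j=\beta^\top z+\sum_{i\le m_j}a_i\sigma_{w_i}.$$
We call $N_0$ the *core* and write $\mathbf x_c$ for its parameters. The neurons $i>k$ form the *extension*. Given positive mask probabilities $\pi_0,\dots,\pi_J$ and a target $y$, the objective is
$$F(\mathbf x)=\frac12\sum_{j=0}^J\pi_j\|N_j-y\|^2+\frac\lambda2\sum_{i>k}|\theta_i-\theta_i^0|^2, \tag{1}$$
where $\theta_i^0$ is the initial value of $\theta_i$. Let $\mathbf p^{j}$ be the mask of the parameters of $N_j$.

> **Algorithm 1: Slimmable training with an anchored extension**
>
> For $t=0,1,\dots$
> 1. Draw $j\sim\pi$ and a fresh input $z$.
> 2. Let $\mathbf g_t$ be the gradient of $\frac12(N_j(z)-y(z))^2$ at $\mathbf x_t$.
> 3. Set $\mathbf x_{t+1}=\mathbf x_t-\gamma\,\mathbf p^j\odot\mathbf g_t-\gamma\lambda(\mathbf 1-\mathbf p^0)\odot(\mathbf x_t-\mathbf x_0)$.

This is partial SGD with weight decay on the extension. All parameters share one stepsize, and the expected update is $-\gamma\nabla F(\mathbf x_t)$.

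### 3.2 Assumptions & Definitions

**Assumption 1 (teacher).** The target is $y=\beta_*^\top z+\sum_{j=1}^kb_j\sigma_{v_j}$, where $b_j\ne0$, $v_j\in\mathbb S$, and $v_i\ne\pm v_j$ for $i\ne j$. Its parameters lie in a compact set $\mathcal T$ of such tuples.

Every ReLU network with a skip connection and without biases has this form after parallel neurons are merged. The set $\mathcal T$ only serves to make the hyperparameters independent of the unknown teacher.

**Assumption 2 (initialization).** The core starts with $\beta=0$, $a_i=0$ and $(w_1,\dots,w_k)\sim\nu$, where $\nu$ is any absolutely continuous law on $\mathbb S^k$. Independently, the extension consists of consecutive pairs $(1,w),(-1,w)$ with independent uniform $w\in\mathbb S$.

Gradient flow conserves $|w_i|^2-a_i^2=1$ for core neurons. On this manifold we use the coordinates
$$c_i=a_i|w_i|,\qquad\omega_i=w_i/|w_i|,$$
which we call the *charge* and the *position*. A *copy* of the teacher is a point of this manifold at which $N_0=y$ and, after renumbering, $c_i=b_i$ and $\omega_i=\pm v_i$. There is one copy for each numbering and choice of signs, because $\sigma_v-\sigma_{-v}$ is linear.

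### 3.3 Main Result

**Theorem 1.** *Let Assumptions 1–2 hold and let $\delta\in(0,1)$. There exist $J$, positive probabilities $\pi_0,\dots,\pi_J$, and positive numbers $\rho_1,\dots,\rho_J,\lambda_0$, depending only on $d,k,\mathcal T,\nu,\delta$, with the following property. Take any $\lambda\ge\lambda_0$ and the widths $m_j=m_{j-1}+2\lceil\rho_j\lambda/2\rceil$. Then for every teacher in $\mathcal T$:*

- *With probability at least $1-\delta$, the gradient flow $\dot{\mathbf x}=-\nabla F(\mathbf x)$ converges exponentially fast. In the limit, the core is a copy of the teacher and $N_0=N_1=\dots=N_J=y$.*
- *For every $\delta'>0$ there are $T,\gamma_0>0$, independent of the teacher, such that for $\gamma\le\gamma_0$, Algorithm 1 satisfies $\|N_0-y\|\le\delta'$ after $\lfloor T/\gamma\rfloor$ steps with probability at least $1-2\delta$.*

The law $\nu$ may put all core neurons in one small cap far from the teacher's directions, so no lucky initialization is involved. Without the extension, the conclusion is false.

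**Proposition 2.** *For every $d\ge3$ and $k\ge2$ there are a teacher satisfying Assumption 1 and a nonempty open set $O\subset\mathbb S^k$ with the following property. Started from $\beta=0$, $a_i=0$ and $(w_i)\in O$, gradient flow on $\frac12\|N_0-y\|^2$ keeps the loss bounded away from zero.*

If $\nu$ is uniform on $\mathbb S^k$, separate training therefore fails with a fixed positive probability. If $\nu$ is uniform on $O$, it fails with probability one. Theorem 1 applies in both cases.

The proofs are in Appendices A and B. Three observations explain the theorem.

**The extension changes the loss of the core.** For large $\lambda$ the extension equilibrates quickly. The core then follows the gradient of
$$E_Q(\mathbf x_c)=\tfrac12\langle N_0-y,\;Q(K)(N_0-y)\rangle. \tag{2}$$
Here $K$ is the tangent kernel of the extension, and $Q=Q_0$ is the continued fraction defined by
$$Q_J(\kappa)=\pi_J,\qquad Q_{j-1}(\kappa)=\pi_{j-1}+\frac{Q_j(\kappa)}{1+\rho_j\kappa\,Q_j(\kappa)}. \tag{3}$$
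If $\pi_0$ is small and the $\rho_j$ are large, $Q(K)$ acts as a regularized multiple of $K^{-1}$.

**Neurons become charges.** Let $\Phi$ map a signed measure on $\mathbb S$ to the network it represents. Integration by parts gives $K=\Phi(2-\Delta)\Phi^*$, where $\Delta$ is the spherical Laplacian. This reflects the familiar linearization of transport metrics to $H^{-1}$ (Otto and Villani, 2000). On even measures, formally,
$$\Phi^*K^{-1}\Phi=(2-\Delta)^{-1}.$$
The activation cancels, and a screened Coulomb potential remains. The hierarchy of widths lets us smooth its singularity while keeping it monotone in the distance.

**Each neuron finds its own partner.** The self-energy of a charge is large, so a core neuron carries almost no charge until it reaches a teacher neuron. Until then it moves with velocity $u\nabla u$, where $u$ is the potential of the unmatched teacher neurons. Since $\Delta u=2u$, this field has divergence $|\nabla u|^2+2u^2$. The flow expands volume on a space of finite volume, so almost every trajectory must end at a teacher neuron. The first core neuron to arrive neutralizes that teacher neuron, and the others move on.

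### 3.4 Low-Rank Training

The first observation also applies to the layer $VU+W$ of Mohtashami et al. (2022), whose core is $VU$ with inner dimension $k$. Here two masks and ordinary weight decay suffice.

**Proposition 3.** *Let $f$ be a $\mu$-strongly convex, $L$-smooth function of a matrix, whose minimizer $M$ has rank at most $k$. Let $\lambda=\mu/4$ and $0\le\pi_0\le\mu/(16L)$. Then every local minimum of*
$$\pi_0f(VU)+(1-\pi_0)f(VU+W)+\tfrac\lambda2\|W\|_F^2$$
*satisfies $VU=M$ and $W=0$.*

The extension replaces $f$ by a Moreau envelope with small condition number. Well-conditioned low-rank problems are known to have no spurious local minima (see Ha et al., 2020). Appendix C gives a short proof, and an example in which $f(VU)$ alone has a spurious local minimum.

## 4 Future Work

Our proof uses compactness and gives no bound on the widths or the training time. Statistical query lower bounds (Diakonikolas et al., 2020) suggest that bounds polynomial in $d$ and $k$ would require restrictions on the teacher. Theorem 1 also uses a designed distribution over several widths, in which the core mask is rare. It does not cover two masks used equally often, and we do not claim that it accounts for the Transformer experiment. Deeper networks and inputs that are not rotation invariant remain open.

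## 5 Conclusion

Joint training can change which solution a small network finds. For two-layer ReLU networks, it makes $k$ neurons chosen in advance converge to any teacher of width $k$, including cases where those neurons fail on their own.

## References

- S. Akiyama and T. Suzuki. On learnability via gradient method for two-layer ReLU neural networks in teacher-student setting. arXiv:2106.06251, 2021.
- P. Baldi and K. Hornik. Neural networks and principal component analysis. *Neural Networks*, 1989.
- S. Boufadène and F.-X. Vialard. On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv:2312.00800, 2023.
- H. Cai, C. Gan, J. Lin and S. Han. Network augmentation for tiny deep learning. *ICLR*, 2022.
- L. Chizat and F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. *NeurIPS*, 2018.
- L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
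- L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- I. Diakonikolas, D. Kane, V. Kontonis and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. *COLT*, 2020.
- J. Frankle and M. Carbin. The lottery ticket hypothesis. *ICLR*, 2019.
- K. Fukumizu and S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks*, 2000.
- R. Ge, J. Lee and T. Ma. Learning one-hidden-layer neural networks with landscape design. *ICLR*, 2018.
- H. Groemer. *Geometric Applications of Fourier Series and Spherical Harmonics*. Cambridge, 1996.
- W. Ha, H. Liu and R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. *SIAM J. Optim.*, 2020.
- S. Horváth et al. FjORD: Fair and accurate federated learning under heterogeneous targets with ordered dropout. *NeurIPS*, 2021.
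- W. Hu, Z. Li and D. Yu. Simple and effective regularization methods for training on noisily labeled data with generalization guarantee. *ICLR*, 2020.
- A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- A. Mohtashami, M. Jaggi and S. U. Stich. Masked training of neural networks with partial gradients. *AISTATS*, 2022. arXiv:2106.08895.
- A. Nowak, P. Sjögren and T. Szarek. Sharp estimates of the spherical heat kernel. *J. Math. Pures Appl.*, 2019.
- F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.
- R. Panigrahy, S. Sachdeva and Q. Zhang. Convergence results for neural networks via electrodynamics. arXiv:1702.00458, 2017.
- I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.
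- K. Sandbrink, F. Martinelli, A. van Meegen, W. Gerstner and J. Brea. Teacher geometry shapes learnability in teacher-student networks. arXiv:2609.09595, 2026.
- R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*, 2nd ed. De Gruyter, 2012.
- E. Shulgin and P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484, 2023.
- T. J. Stieltjes. Recherches sur les fractions continues. *Ann. Fac. Sci. Toulouse*, 1894.
- J. Yu, L. Yang, N. Xu, J. Yang and T. Huang. Slimmable neural networks. *ICLR*, 2019.
- M. Zhou and R. Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.
- Z. Zhu, D. Soudry, Y. Eldar and M. Wakin. The global optimization geometry of shallow linear neural networks. *J. Math. Imaging Vis.*, 2020.
- J. P. Zimmermann, A. Balakin, M. Grillo and G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728, 2026.

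## A Proof of Theorem 1

The letters $c,C$ denote positive constants that may change from line to line. For functions on $\mathbb S$, derivatives are spherical and integrals use the uniform probability measure.

### A.1 Preliminaries

**Neurons.** The map $\phi(\theta)=a\sigma_w\in\mathcal H$ is continuously differentiable for $w\neq0$, with
$$D\phi(\theta)(\dot a,\dot w)=\dot a\,\sigma_w+a\,1_{\{w^\top z>0\}}\dot w^\top z.$$
Thus $\|D\phi(\theta)\|\le|\theta|$. The derivative is locally $\frac12$-Hölder, because $w^\top z$ and $w'^\top z$ have different signs with probability $\angle(w,w')/\pi$, independently of $|z|$.

**Spherical harmonics** (see Groemer, 1996, Chapter 3). Harmonics of degree $n$ have eigenvalue $\Lambda_n=n(n+d-2)$ for $-\Delta$. Their reproducing kernel is $Z_n(\omega^\top\omega')$, where $|Z_n|\le Z_n(1)\asymp n^{d-2}$. By Bernstein's inequality, second derivatives of this kernel along great circles are at most $n^2Z_n(1)$ in absolute value. Differentiating Gegenbauer polynomials gives
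$$Z_n'=d\,Z^{(d+2)}_{n-1}, \tag{4}$$
where the superscript indicates the sphere in $\mathbb R^{d+2}$.

For an orthonormal basis $Y_{nl}$ of harmonics, the functions $\tilde Y_{nl}(z)=|z|Y_{nl}(z/|z|)/\sqrt d$ are orthonormal in $\mathcal H$. The Funk–Hecke formula gives $\sigma_\omega=\sum_{n,l}\hat\sigma_nY_{nl}(\omega)\tilde Y_{nl}$. The odd part of $\sigma_\omega$ is $\frac12\omega^\top z$, which has degree one. For even $n$,
$$|\hat\sigma_n|=C_d\,\frac{|\Gamma(\frac{n-1}2)|}{\Gamma(\frac{n+d+1}2)}. \tag{5}$$

**The tangent kernel.** Let $K=\int D\phi(1,\omega)D\phi(1,\omega)^*d\omega$, so that $\|K\|\le2$. For $r\in\mathcal H$, the function $u(w)=\langle r,\sigma_w\rangle$ is 1-homogeneous. Its radial derivative on $\mathbb S$ is therefore $u$, and
$$\langle r,Kr\rangle=\int(2u^2+|\nabla u|^2)\,d\omega.$$
Hence $K\tilde Y_{nl}=\kappa_n\tilde Y_{nl}$, where
$$\kappa_n=\hat\sigma_n^2(\Lambda_n+2). \tag{6}$$
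For even $n\ge2$ we have $\kappa_n\asymp n^{-d}$.

For bounded $q$, it follows that
$$\langle\sigma_\omega,q(K)\sigma_{\omega'}\rangle=\sum_n\hat\sigma_n^2q(\kappa_n)Z_n(\omega^\top\omega').$$
The $n$th term has $C^2$ norm $O(n^{-2})$. So $F$ and the energies $E_q$ of (2) are $C^2$ wherever all $w_i\ne0$.

If $0\le q\le1$, then $\|q(K)(N_0-y)\|^2\le2E_q\le\|y\|^2$ along the gradient flow of $E_q$. This flow therefore exists for all time. On finite time intervals it is bounded uniformly in $q$, the teacher and the initialization.

**Bernstein functions** (Schilling et al., 2012, Chapters 1, 3, 6 and 7). Let $B$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$. Suppose that $B(0+)$ is finite and $\operatorname{Im}B\ge0$ on the upper half-plane. Then $B$ is a *complete Bernstein function*, and the following hold.

- **(B1)** If $B(0+)=1$ and $B(\infty)=\infty$, then $1/B(\kappa)=\int\frac t{\kappa+t}P(dt)$ for a probability measure $P$ on $(0,\infty)$.
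- **(B2)** If $B(0+)=0$ and $p>0$, then $(1+B)^{-p}$ is the Laplace transform of a probability measure on $[0,\infty)$.

### A.2 The Effective Loss

Write $r_j=N_j-y$ and $h_j=N_j-N_{j-1}$. The neurons that make up $h_j$ form *level* $j$.

**Lemma 4.** *Fix $\pi$, $\rho$ and $T$. For large $\lambda$, the gradient flow of $F$ exists for all time and satisfies*
$$|\theta_i(t)-\theta_i^0|\le C/\lambda\qquad(i>k,\ t\ge0). \tag{7}$$
*As $\lambda\to\infty$, its core converges in probability to the gradient flow of $E_Q$. The convergence is uniform over $t\le T$, teachers in $\mathcal T$ and initializations of the core.*

*Proof.* Put $R_j=\sum_{l\ge j}\pi_lr_l$. All networks vanish initially and $F$ decreases, so $\|R_j\|\le\sqrt{2F}\le\|y\|$. The core and a neuron of level $j$ obey
$$\dot{\mathbf x}_c=-(DN_0)^*R_0,\qquad\dot\theta_i=-D\phi(\theta_i)^*R_j-\lambda(\theta_i-\theta_i^0).$$
The second equation gives (7). The first shows that $\mathbf x_c$ and its velocity are bounded on finite intervals, uniformly in $\lambda$. No $w_i$ approaches zero, so the flow is global.

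Sum over the $O(\lambda)$ neurons of level $j$. Hölder continuity and (7) give
$$\sum_iD\phi(\theta_i)(\theta_i-\theta_i^0)=h_j+O(\lambda^{-1/2}).$$
Together with the law of large numbers in Hilbert–Schmidt norm, they also give
$$\frac1\lambda\sum_iD\phi(\theta_i)D\phi(\theta_i)^*=\rho_jK+o(1).$$
Here $o(1)$ is bounded by a quantity that depends only on the initial extension and tends to zero in probability. Therefore
$$\dot h_j=-\lambda\big(h_j+\rho_jKR_j+o(1)\big). \tag{8}$$

With $P_j=\sum_{l\ge j}\pi_l$ we have $R_j=P_jr_0+\sum_{l=1}^JP_{\max(j,l)}h_l$. The matrix $(P_{\max(j,l)})$ is positive semidefinite. So the part of $(h_j+\rho_jKR_j)_j$ that is linear in $h$ is a self-adjoint operator, bounded below by the identity, for the inner product $\sum_j\langle h_j,h_j'\rangle/\rho_j$.

The equations $h_j+\rho_jKR_j=0$ thus have a unique solution $h^*$. It is a bounded linear function of $r_0$, and hence Lipschitz in $t$. Now (8) yields $\|h-h^*\|\le Ce^{-\lambda t}+o(1)$ on $[0,T]$.

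At $h=h^*$ we have $R_j=Q_j(K)r_j$ for all $j$. This is clear for $j=J$. If it holds for $j$, then $r_{j-1}=(I+\rho_jKQ_j(K))r_j$, and $R_{j-1}=\pi_{j-1}r_{j-1}+R_j$ gives the claim for $j-1$ by (3). Consequently
$$\dot{\mathbf x}_c=-\nabla E_Q(\mathbf x_c)+O(e^{-\lambda t})+o(1),$$
and Grönwall's inequality completes the proof. ∎

We will make $Q$ close to
$$q_\epsilon(\kappa)=\big(1+(\kappa/\epsilon)^{1/p}\big)^{-p},\qquad p=d+3.$$
The next lemma uses the continued fraction algorithm of Stieltjes (1894).

**Lemma 5.** *For every $\epsilon>0$, the function $q_\epsilon$ is a uniform limit on $[0,\infty)$ of functions $Q$ of the form (3), with all $\pi_j,\rho_j>0$ and $\sum_j\pi_j=1$.*

*Proof.* For $\operatorname{Im}\kappa>0$, the argument of $1+(\kappa/\epsilon)^{1/p}$ lies in $(0,\pi/p)$. So (B1) applies to $B=1/q_\epsilon$. Discretize the resulting measure and mix in a small constant. This approximates $q_\epsilon$ uniformly by functions $Q=\pi_0+R$ with $Q(0)=1$, $\pi_0>0$ and
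$$R(\kappa)=\sum_{l=1}^J\frac{e_l}{\kappa+t_l},\qquad e_l>0,\quad0<t_1<\dots<t_J.$$

Set $\rho_1=1/\sum_le_l$ and $Q_1=R/(1-\rho_1\kappa R)$, so that $R=Q_1/(1+\rho_1\kappa Q_1)$. The denominator of $Q_1$ equals $\rho_1\sum_le_lt_l/(\kappa+t_l)$. Hence $Q_1$ has a positive limit $\pi_1$ at infinity and has no pole at any $-t_l$.

The denominator has exactly $J-1$ zeros, one between each pair of consecutive points $-t_l$. At such a zero its derivative is negative, and $R=1/(\rho_1\kappa)<0$. So all residues of $Q_1$ are positive, and $Q_1-\pi_1$ has the same form as $R$ with $J-1$ terms. Induction gives (3). Finally, $\sum_j\pi_j=Q(0)=1$. ∎

### A.3 The Potential

By (6),
$$\epsilon^{-1}\langle\sigma_\omega,q_\epsilon(K)\sigma_{\omega'}\rangle=g_\epsilon(\omega^\top\omega')+\tfrac\chi4\,\omega^\top\omega',$$
where $\chi=q_\epsilon(\kappa_1)/\epsilon\to1/\kappa_1$ as $\epsilon\to0$, and
$$g_\epsilon=\sum_{n\text{ even}}\frac{\psi_n}{\Lambda_n+2}Z_n,\qquad\psi_n=\big(1+(\epsilon/\kappa_n)^{1/p}\big)^{-p}.$$
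Put $G_\epsilon(s)=g_\epsilon(\cos s)$, $S=G_\epsilon(0)$ and $\ell=\epsilon^{1/d}$.

**Lemma 6.** *There are $c,C,s_0>0$, depending only on $d$, such that for $\ell\le s_0$:*

1. *$|G_\epsilon|\le S$ and $1-G_\epsilon(s)/S\le Cs^2/\ell^2$. Moreover, $S\to\infty$ as $\epsilon\to0$.*
2. *$G_\epsilon$ is nonincreasing on $[0,\pi/2]$, and $-G_\epsilon'(s)\ge c\,s\max\{s,\ell\}^{1-d}$ for $0\le s\le s_0$.*
3. *As $\epsilon\to0$, $g_\epsilon$ converges with all derivatives, locally uniformly on $(-1,1)$, to an even analytic function $g_0$. It satisfies $g_0(x)\to\infty$ as $x\to1$, and $\Delta g_0(v^\top\omega)=2g_0(v^\top\omega)$ for $\omega\ne\pm v$.*

*Proof. Part 1.* For even $n\geq2$ we have $\psi_n\asymp\min\{1,(n\ell)^{-d}\}$. Thus $S\ge c\sum_{2\le n\le1/\ell}n^{d-4}$. This sum tends to infinity and is at least $c\ell^{3-d}$. The bounds on $Z_n$ give $|G_\epsilon|\le S$ and
$$S-G_\epsilon(s)\le Cs^2\sum_{n\text{ even}}\psi_nn^{d-2}\le Cs^2\ell^{1-d}.$$

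*Part 2.* We express $g_\epsilon'$ as a positive mixture of odd parts of heat kernels. For $\zeta\notin(-\infty,0]$ let $\xi=\frac12(\sqrt{\zeta+d^2/4}-d/2)$, so that $\zeta=4\xi(\xi+d/2)$. Define
$$A(\zeta)=\frac1{C_d^2(\zeta+d+1)}\left(\frac{\Gamma(\xi+d/2+1)}{\Gamma(\xi)}\right)^2.$$
Put $\zeta_n=(n-1)(n+d-1)$. Then $\zeta_n+d+1=\Lambda_n+2$, and (5)–(6) give $A(\zeta_n)=1/\kappa_n$ for even $n\ge2$. Also $A(0+)=0$, and $A(\zeta)\le C\zeta^{d/2}$ for $\zeta\ge1$.

Let $\operatorname{Im}\zeta>0$, so that $\operatorname{Im}\xi>0$. The continuous argument of the ratio of Gamma functions is
$$\Theta=\int_0^{d/2+1}\operatorname{Im}\frac{\Gamma'}{\Gamma}(\xi+t)\,dt.$$
The integrand equals $\sum_{l\ge0}\operatorname{Im}\xi/|\xi+t+l|^2>0$. Its integral over $[j,j+1]$ is $\arg(\xi+j)\in(0,\pi)$. Therefore $\arg\xi\le\Theta\le\lceil d/2+1\rceil\pi$. In addition,
$$0<\arg(\zeta+d+1)\le\arg\zeta=\arg\xi+\arg(\xi+d/2)\le2\arg\xi.$$
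It follows that $\arg A=2\Theta-\arg(\zeta+d+1)$ lies in $[0,p\pi]$. So $A^{1/p}$ is a complete Bernstein function.

By (B2), $\Psi=(1+(\epsilon A)^{1/p})^{-p}$ is the Laplace transform of a probability measure $P$. Since $\Psi(\zeta_n)=\psi_n$, for even $n\ge2$ we get
$$\frac{\psi_n}{\Lambda_n+2}=\int_0^\infty e^{-\tau\zeta_n}M(\tau)\,d\tau,\qquad M(\tau)=\int_{[0,\tau]}e^{-(d+1)(\tau-t)}P(dt)\ge0.$$
By (4), $|Z_n'|\le Z_n'(1)\asymp n^d$, so the series for $g_\epsilon'$ converges absolutely. Hence
$$g_\epsilon'(x)=\int_0^\infty H_\tau(x)M(\tau)\,d\tau,\qquad H_\tau=\sum_{n\ge2\text{ even}}e^{-\tau\zeta_n}Z_n'. \tag{9}$$

The number $\zeta_n$ is the Laplace eigenvalue of degree $n-1$ on the sphere in $\mathbb R^{d+2}$. Thus $H_\tau$ is $d$ times the odd part of the heat kernel of that sphere. As a function of the cosine $x$, a spherical heat kernel is entire, and it is positive on $[-1,1]$. By (4), its derivative is a positive multiple of the heat kernel two dimensions higher (see also Nowak et al., 2019). All its Taylor coefficients at zero are therefore positive. By (9) and Tonelli's theorem,
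$$g_\epsilon'\text{ is an odd power series with nonnegative coefficients on }[-1,1]. \tag{10}$$
In particular, $G_\epsilon$ is nonincreasing on $[0,\pi/2]$.

For the lower bound, let $\tau\le1$. Summing the series in (9) and using Bernstein's inequality gives
$$H_\tau(1)\ge c\tau^{-(d+1)/2},\qquad H_\tau(1)-H_\tau(\cos s)\le Cs^2\tau^{-(d+3)/2}.$$
Moreover,
$$M(\tau)\ge e^{-d-1}P([0,\tau])\ge e^{-d-1}\big(\Psi(1/\tau)-e^{-1}\big).$$
Take $\tau_0=C_1\max\{s,\ell\}^2$ with $C_1$ large, and then $s_0$ so small that $2\tau_0\le1$. For $\tau\in[\tau_0,2\tau_0]$ we have $H_\tau(\cos s)\ge c\tau^{-(d+1)/2}$ and $\Psi(1/\tau)\ge\frac12$. Restricting (9) to this interval gives $g_\epsilon'(\cos s)\ge c\tau_0^{(1-d)/2}$, which proves Part 2.

*Part 3.* We have $0\le\psi_n\le1$ and $\psi_n\to1$. So $g_\epsilon(v^\top\cdot)$ converges in distributions to the solution $u$ of
$$(2-\Delta)u=\tfrac12(\delta_v+\delta_{-v}).$$
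By elliptic regularity and symmetry, $u=g_0(v^\top\cdot)$ away from $\pm v$, with $g_0$ smooth and even.

The monotone functions $g_\epsilon'$ converge in distributions to the continuous function $g_0'$, and hence locally uniformly. The same then holds for $g_\epsilon$. By (10), $|g_\epsilon'(x)|\le g_\epsilon'(|x|)$ for complex $|x|<1$. Vitali's theorem gives analyticity of $g_0$ and convergence of all derivatives.

Finally, Part 2 shows that $G_0(s)=g_0(\cos s)$ satisfies $-G_0'(s)\ge cs^{2-d}$ for $s\le s_0$. Since $d\ge3$, we get $G_0(0+)=\infty$. ∎

### A.4 The Matching Process

For nonempty $I\subseteq\{1,\dots,k\}$, let $u_I=\sum_{j\in I}b_jg_0(v_j^\top\cdot)$. This function is defined away from the *poles* $\pm v_j$, $j\in I$.

The *matching process* starts with $k$ free points on $\mathbb S$ and $I=\{1,\dots,k\}$. Each free point follows
$$\dot\omega=u_I(\omega)\nabla u_I(\omega). \tag{11}$$
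When a point reaches a pole $\pm v_j$, it stays there and $j$ is removed from $I$.

Call an initial configuration *regular* if the following two conditions hold.

- All $k$ points reach poles, at distinct positive finite times.
- After renumbering the teacher so that point $i$ reaches $\pm v_i$, the paths $\bar\omega_i$ satisfy $\bar\omega_i(t)\ne\pm\bar\omega_j(t)$ and $\bar\omega_i(t)\ne\pm v_j$ for all $t$ and all $j\ne i$.

**Lemma 7.** *For every teacher, almost every configuration in $\mathbb S^k$ is regular.*

*Proof.* Fix $I$. Let $\varphi_t$ be the flow of (11), and let $T_I(\omega)$ be its existence time. At distance $s$ from a pole $\pm v_j$, the radial velocity is $(b_jG_0(s)+O(1))(b_jG_0'(s)+O(1))$. This tends to $-\infty$ as $s\to0$. So a trajectory with $T_I<\infty$ converges to a pole. We establish three facts.

(a) *$T_I<\infty$ almost everywhere.* The function $u_I^2$ is nondecreasing along the flow, and
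$$\operatorname{div}(u_I\nabla u_I)=|\nabla u_I|^2+2u_I^2.$$
For $c>0$, the set $\Omega=\{T_I=\infty,\ u_I^2\ge c\}$ therefore satisfies $1\ge\operatorname{vol}(\varphi_t\Omega)\ge e^{2ct}\operatorname{vol}(\Omega)$ for all $t$. Hence $\Omega$ is null. The set $\{u_I=0\}$ is also null, since $u_I$ is a nonzero analytic function on a connected domain.

(b) *Each set $\{T_I=t\}$ is null.* Otherwise its images under $\varphi_{t'}$, $0<t'<t$, would be uncountably many disjoint sets of positive measure.

(c) *Almost no trajectory meets a given point that is not a pole.* The exceptional starting points lie on one curve, and $\dim\mathbb S\ge2$.

We now use induction on $|I|$ to show that the process continues regularly from almost every configuration of $|I|$ free points. By (a)–(c), for almost every configuration the times $T_I(\omega_i)$ are finite and distinct, and the trajectories avoid $\pm v_j$ for $j\notin I$. The conditions $\omega_i\ne\pm\omega_j$ persist, because $\varphi_t$ is injective and odd.

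Suppose that point $i$ arrives first, and fix its starting position. The other points are then moved by the fixed diffeomorphism $\varphi_{T_I(\omega_i)}$. Preimages of null sets under this map are null. Fubini's theorem and the induction hypothesis complete the proof. ∎

### A.5 Convergence of the Effective Flow

**Lemma 8.** *Let $\epsilon_n\to0$, and let teachers $y_n$ converge in $\mathcal T$ to $y$. Let the initial positions be regular for $y$. Then for all large $n$, the gradient flow of $E_{q_{\epsilon_n}}$ with teacher $y_n$ converges to a copy of $y_n$.*

*Proof.* We suppress the index $n$. All constants are independent of $n$. Speed up time by the factor $S/\epsilon$, and define
$$\alpha_i=Sc_i,\qquad\mu_i=|w_i|^2+a_i^2=\sqrt{1+4c_i^2},\qquad\tilde\beta=\beta_*+\tfrac12\sum_j(b_jv_j-c_j\omega_j).$$
Number the teacher as in the definition of regularity. Put $V_i=b_ig_\epsilon(v_i^\top\cdot)+W_i$, where
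$$W_i(\omega)=\sum_{j\ne i}\big[b_jg_\epsilon(v_j^\top\omega)-c_jg_\epsilon(\omega_j^\top\omega)\big]-\tfrac\chi2(\beta-\tilde\beta)^\top\omega.$$

Let $U(\omega)=-\epsilon^{-1}\langle\sigma_\omega,q_\epsilon(K)r_0\rangle$. The gradient flow is
$$\dot a_i=S|w_i|U(\omega_i),\qquad\dot w_i=Sa_i\big(U(\omega_i)\omega_i+\nabla U(\omega_i)\big).$$
We have $U=V_i-c_ig_\epsilon(\omega_i^\top\cdot)$. At $\omega_i$, the subtracted term has value $\alpha_i$ and zero gradient. Using $|w_i|^2=(1+\mu_i)/2$, we obtain
$$\dot\alpha_i=S^2\mu_i\big(V_i(\omega_i)-\alpha_i\big),\qquad\dot\omega_i=\frac{2\alpha_i}{1+\mu_i}\nabla V_i(\omega_i),\qquad\dot\beta=S\chi(\tilde\beta-\beta). \tag{12}$$

The paths $\bar\omega_i$ are continuous and eventually constant. By regularity there is $\delta_0>0$ such that $\bar\omega_i(t)$ always has distance at least $4\delta_0$ from $\pm\bar\omega_j(t)$ and from the limiting $\pm v_j$, for $j\ne i$. Let $\tau_n\le\infty$ be the first time at which some $\omega_i$ has distance $\delta_0$ from $\bar\omega_i$. Steps 1 and 2 concern times up to $\tau_n$.

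*Step 1: bounds.* We claim that
$$|c_i|\le|b_i|+1,\qquad|W_i(\omega_i)|+|\nabla W_i(\omega_i)|\le C_0. \tag{13}$$
While the first bound holds for all $i$, the vector $\tilde\beta$ is bounded, and so is $\beta$ by (12). Lemma 6(3) then gives the second bound. Conversely, the second bound gives $|V_i(\omega_i)|\le|b_i|S+C_0$. Once $S>C_0$, the derivative $\dot c_i$ points inwards at $|c_i|=|b_i|+1$. This proves (13).

*Step 2: capture.* Let $s_i$ be the distance from $\omega_i$ to $\{\pm v_i\}$. Assume $b_i>0$; otherwise apply the argument to $-\alpha_i$ and $-V_i$. Fix any sufficiently small $\eta>0$, in particular smaller than $s_i(0)$. For large $n$, Lemma 6 and (13) give
$$V_i(\omega_i)\ge2\ \text{ if }s_i\le\eta,\qquad-b_iG_\epsilon'(s_i)\ge C_0+1\ \text{ if }\ell^{3/2}\le s_i\le\eta. \tag{14}$$
For the second bound, note that on this range $s\max\{s,\ell\}^{1-d}\ge\min\{\eta^{2-d},\ell^{5/2-d}\}$.

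Until $s_i$ first reaches $\eta/2$, the values $V_i(\omega_i)$ and $\nabla V_i(\omega_i)$ are bounded in terms of $\eta$. Since $\alpha_i(0)=0$, both $|\alpha_i|$ and $|\dot\omega_i|$ are at most $C(\eta)$ during this period. Just before reaching $\eta/2$, the neuron therefore spends a time at least $c(\eta)>0$ in $\{s_i\le\eta\}$. As $S\to\infty$, (12) and (14) force $\alpha_i\ge1$ on arrival.

By (14), the conditions $\alpha_i\ge1$ and $s_i\le\eta/2$ then persist. Moreover, $\dot s_i\le-c_0$ whenever $s_i\ge\ell^{3/2}$, where $c_0>0$ does not depend on $\eta$. So after a further time $\eta/(2c_0)$, we have $s_i\le\ell^{3/2}$ from then on.

The first equation of (12) can be written as
$$\dot c_i=S^2\mu_i\left(\frac{b_iG_\epsilon(s_i)+W_i(\omega_i)}S-c_i\right). \tag{15}$$
By Lemma 6(1), the fraction is now $b_i+O(\ell+1/S)$. Hence $c_i-b_i\to0$ as $n\to\infty$, uniformly from time $\eta/c_0$ after the arrival.

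*Step 3: every neuron is captured.* Let $\bar T$ exceed all arrival times of the matching process, and stop the paths at $\min\{\tau_n,\bar T\}$. By Step 2, for every small $\eta$ and large $n$, each stopped path is within $\eta$ of a $C(\eta)$-Lipschitz path. So every subsequence has a further subsequence along which the stopped paths converge uniformly to continuous paths $\omega_i^\infty$, and the stopping times converge to some $\tau$.

Let $t_i$ be the first time at which $\omega_i^\infty=\pm v_i$, with $t_i=\infty$ if there is none. Put $I(t)=\{i:t_i>t\}$. Since $\eta$ was arbitrary, Step 2 shows the following.

- On compact subsets of $[0,\min\{t_i,\tau\})$, the function $\alpha_i$ is bounded. Hence $c_i\to0$ and $\mu_i\to1$ there.
- On $(t_i,\tau)$, the path $\omega_i^\infty$ stays at its pole, and $c_i-b_i\to0$ locally uniformly.

Consider an open subinterval of $(0,\tau)$ that contains no $t_j$. On it, $\tilde\beta$ converges locally uniformly to a continuous function. The relaxation rate $S\chi$ tends to infinity, so $\beta-\tilde\beta\to0$ locally uniformly.

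For $i\in I(t)$, the terms of $W_i$ with $j\notin I(t)$ cancel in the limit. By Lemma 6(3),
$$V_i(\omega_i)\to u_{I(t)}(\omega_i^\infty),\qquad\nabla V_i(\omega_i)\to\nabla u_{I(t)}(\omega_i^\infty)$$
locally uniformly. The relaxation rate of $\alpha_i$ also tends to infinity, so $\alpha_i\to u_{I(t)}(\omega_i^\infty)$.

Bounded convergence in (12) shows that $\omega_i^\infty$ solves (11) with $I=I(t)$ until time $\min\{t_i,\tau\}$. Uniqueness for (11), applied between consecutive arrival times, gives $\omega_i^\infty=\bar\omega_i$ on $[0,\tau]$.

If $\tau_n\le\bar T$ held along a subsequence, some $\omega_i^\infty(\tau)$ would have distance $\delta_0$ from $\bar\omega_i(\tau)$. This is impossible. So for large $n$ we have $\tau_n>\bar T$, and all neurons are captured by time $\bar T$. Step 2 with $\eta<\delta_0$ then gives $\tau_n=\infty$.

*Step 4: exact convergence.* Fix a large $n$ and let
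$$D=\max_i\limsup_{t\to\infty}\big(s_i+|c_i-b_i|\big)<\infty.$$
As $t\to\infty$, the vector $\tilde\beta$ is within $CD+o(1)$ of a constant. So $\limsup|\beta-\tilde\beta|\le CD$. By Lemma 6(3), the functions $g_\epsilon$ have uniform $C^2$ bounds away from $\pm1$. Therefore
$$\limsup_{t\to\infty}\big(|W_i(\omega_i)|+|\nabla W_i(\omega_i)|\big)\le CD.$$

Eventually $s_i\le\ell^{3/2}$ and $\operatorname{sign}(b_i)\alpha_i\ge1$. Whenever $s_i>0$, Lemma 6(2) then gives
$$\dot s_i\le\frac{2|\alpha_i|}{1+\mu_i}\big(-c\,\ell^{1-d}s_i+|\nabla W_i(\omega_i)|\big).$$
Hence $\limsup s_i\le C\ell^{d-1}D$. By (15) and Lemma 6(1),
$$\limsup|c_i-b_i|\le C\ell^{-2}\limsup s_i^2+CD/S\le C\big(\ell^{d-3/2}+1/S\big)D.$$
For large $n$ these bounds give $D\le D/2$. Thus $D=0$ and $\beta-\tilde\beta\to0$, so the flow converges to a copy. ∎

### A.6 Local Convergence at Finite Width

**Lemma 9.** *For every $\bar q>0$ there is $\eta_0>0$, depending only on $\bar q$ and $\mathcal T$, with the following property. Suppose that $Q(8)\ge\bar q$ and that $\lambda$ is sufficiently large, depending on $\pi,\rho,\bar q,\mathcal T$. If the core comes within $\eta_0$ of a copy $\mathbf x_c^*$, then the gradient flow of $F$ converges to $\mathbf x^*=(\mathbf x_c^*,(\theta_i^0)_{i>k})$. The convergence is exponential, with a rate that is uniform over $\mathcal T$.*

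*Proof.* At a copy, the derivative of $N_0$ in the coordinates $(\beta,c_i,\omega_i)$ is
$$\dot\beta^\top z+\sum_i1_{\{\omega_i^\top z>0\}}(\dot c_i\omega_i+b_i\dot\omega_i)^\top z.$$
The hyperplanes $\omega_i^\perp$ are distinct. Across the $i$th one, the slope of this piecewise linear function changes by $\dot c_i\omega_i+b_i\dot\omega_i$. Since $\dot\omega_i\perp\omega_i$ and $b_i\ne0$, the derivative is injective.

Write $X=\mathbf x-\mathbf x^*=(X_c,X_e)$ for the displacements of the core and the extension. By compactness of $\mathcal T$, we have $\|r_0\|\ge c_1|X_c|$ for small $|X_c|$, with uniform constants.

Hölder continuity of $D\phi$ gives
$$\|DN_j(\mathbf x)X-r_j\|\le C|X_c|^{3/2}+C\sum_{i>k}|\theta_i-\theta_i^0|^{3/2}\le C|X_c|^{3/2}+C'|X_e|.$$
The last step uses (7), Cauchy–Schwarz and $m_J=O(\lambda)$. Here $C$ depends only on $\mathcal T$, and $C'$ does not depend on $\lambda$. Using $\langle r,r+e\rangle\ge\frac12\|r\|^2-\frac12\|e\|^2$, we obtain, with new constants of the same kinds,
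$$\nabla F(\mathbf x)^\top X\ge F(\mathbf x)+(\lambda/2-C')|X_e|^2-C|X_c|^3. \tag{16}$$

For large $\lambda$, level $j$ has at most $2\rho_j\lambda$ neurons, each of norm at most 2. So $\|h_j\|^2\le8\rho_j\lambda\sum_i|\theta_i-\theta_i^0|^2$, where the sum runs over that level. Therefore
$$2F\ge\sum_{j=0}^J\pi_j\|r_j\|^2+\sum_{j=1}^J\frac{\|r_j-r_{j-1}\|^2}{8\rho_j}\ge Q(8)\|r_0\|^2\ge\bar q\,c_1^2|X_c|^2.$$
The second inequality follows by minimizing over $r_J,\dots,r_1$ in turn, which reproduces (3).

Choose $\eta_0$ small and then $\lambda$ large. By (16), $\nabla F^\top X\ge c|X|^2$ whenever $|X_c|\le2\eta_0$. By (7), $|X_e|^2=O(1/\lambda)$, so $|X|<2\eta_0$ at any time when $|X_c|\le\eta_0$. From that time on, $\frac d{dt}|X|^2\le-2c|X|^2$. ∎

### A.7 Proof of the Theorem

We choose the parameters in the order $\epsilon$, $\eta_0$, $T_0$, $Q$, $\lambda$.

Let $B(\epsilon,y)\subseteq\mathbb S^k$ be the set of initial positions from which the flow of $E_{q_\epsilon}$ converges to a copy of $y$. If $\epsilon_n\to0$ and $y_n\to y$, then Lemmas 7 and 8 and Fatou's lemma give $\nu(B(\epsilon_n,y_n))\to1$. Since $\mathcal T$ is compact, we can fix $\epsilon$ such that $\nu(B(\epsilon,y))>1-\delta/2$ for every teacher.

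Take $\eta_0$ from Lemma 9 with $\bar q=q_\epsilon(8)/2$. Let $B_T(y)$ be the set of initial positions from which the flow of $E_{q_\epsilon}$ comes strictly within $\eta_0/3$ of a copy by time $T$. This condition is open jointly in the positions and the teacher, so $y\mapsto\nu(B_T(y))$ is lower semicontinuous. The open sets $\{y:\nu(B_T(y))>1-\delta/2\}$ increase with $T$ and cover $\mathcal T$. Hence one time $T_0$ works for all teachers.

On bounded sets, $|\nabla E_Q-\nabla E_{q_\epsilon}|\le C\sup|Q-q_\epsilon|$. By Lemma 5 and Grönwall's inequality, we can choose $J,\pi,\rho$ such that $Q(8)\ge\bar q$ and the flows of $E_Q$ and $E_{q_\epsilon}$ stay within $\eta_0/3$ on $[0,T_0]$.

By Lemma 4, for all large $\lambda$ the core of the flow of $F$ stays within $\eta_0/3$ of the flow of $E_Q$ on $[0,T_0]$, with probability at least $1-\delta/2$. So with probability at least $1-\delta$, it comes within $\eta_0$ of a copy by time $T_0$. Lemma 9 now proves the first statement. In the limit the extension is back at its initialization, where its output is zero.

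For the second statement, the uniform exponential rate gives a time $T$ at which every successful flow has $\|N_0-y\|\le\delta'/2$. Up to time $T$, all flows lie in a fixed compact set on which $|w_i|\ge\frac12$. On a compact neighborhood of this set, $\nabla F$ is Lipschitz, and the update direction of Algorithm 1 is unbiased with bounded variance.

Stop the algorithm when it leaves that neighborhood. By Doob's inequality, the maximal accumulated noise over $\lfloor T/\gamma\rfloor$ steps is $O(\sqrt\gamma)$ in $L^2$. The discrete Grönwall inequality shows that the iterates converge to the flow in probability as $\gamma\to0$, uniformly in time and over teachers. This proves the second statement. ∎

## B Proof of Proposition 2

The example uses duplicated neurons, as in Fukumizu and Amari (2000). Sandbrink et al. (2026) discuss such minima for two-neuron teachers.

Let $e_1$ be the first coordinate vector, and choose pairwise non-parallel unit vectors $v_2,\dots,v_k\perp e_1$. Put
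$$y=|z_1|-\frac1k\sum_{j=2}^k|v_j^\top z|,\qquad N^\circ=\Big(1-\frac{2(k-1)}{\pi k}\Big)|z_1|.$$
Since $|t|=2\max\{t,0\}-t$, the function $y$ satisfies Assumption 1. The residual
$$r^\circ=N^\circ-y=\frac1k\sum_{j\ge2}\Big(|v_j^\top z|-\frac2\pi|z_1|\Big)$$
is even and nonzero.

For unit vectors with $v^\top\omega=x$, we have
$$\langle|v^\top z|,|\omega^\top z|\rangle=\tfrac2\pi\big(\sqrt{1-x^2}+x\arcsin x\big)\in[\tfrac2\pi,1]. \tag{17}$$
Hence $\langle r^\circ,\sigma_\omega\rangle\ge0$ for all $\omega$, and $r^\circ$ is orthogonal to $|z_1|$ and to all linear functions. Every core with nonnegative outer weights therefore satisfies $\langle r^\circ,N_0-N^\circ\rangle\ge0$. It follows that $\|N_0-y\|\ge\|r^\circ\|>0$ for such cores.

Start the flow with all $w_i=e_1$. The teacher is invariant under negating $(z_2,\dots,z_d)$. By uniqueness, all neurons remain equal, $\omega_i=e_1$, and $\beta$ remains parallel to $e_1$. The loss is a strictly convex quadratic in the common charge and $\beta_1$, and its minimizer represents $N^\circ$. The flow thus converges to a point $\mathbf x^\circ$ that represents $N^\circ$ with all $a_i>0$. By the previous paragraph, $\mathbf x^\circ$ is a local minimum.

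It remains to show that $\mathbf x^\circ$ is stable. By (17), the loss $\mathcal L$ is $C^1$ and subanalytic near $\mathbf x^\circ$. The Kurdyka–Łojasiewicz inequality (Kurdyka, 1998) provides an increasing continuous function $\Xi$, with $\Xi(0)=0$, such that
$$\big|\nabla\,\Xi\big(\mathcal L-\mathcal L(\mathbf x^\circ)\big)\big|\ge1$$
at all nearby points with $\mathcal L>\mathcal L(\mathbf x^\circ)$. While a trajectory started at $\mathbf x$ remains nearby, its length is thus at most $\Xi(\mathcal L(\mathbf x)-\mathcal L(\mathbf x^\circ))$. So trajectories that come sufficiently close to $\mathbf x^\circ$ keep all $a_i>0$ forever.

By continuous dependence on the initial condition, this happens for all initial positions in a neighborhood $O$ of $(e_1,\dots,e_1)$. For these positions, the loss never falls below $\frac12\|r^\circ\|^2$. ∎

## C Proof of Proposition 3

Define
$$\tilde f(X)=\pi_0f(X)+\min_W\Big\{(1-\pi_0)f(X+W)+\tfrac\lambda2\|W\|_F^2\Big\}.$$
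The minimizing $W$ is unique and continuous in $X$. So a local minimum of the joint objective gives a local minimum $(U,V)$ of $\tilde f(VU)$.

The function $\tilde f$ is minimized at $M$. Its second term is a Moreau envelope, which is $\lambda$-smooth and strongly convex with modulus
$$\frac{\lambda(1-\pi_0)\mu}{\lambda+(1-\pi_0)\mu}\ge\frac{15}{76}\mu=:\mu'.$$
Thus $\tilde f$ is $\mu'$-strongly convex and $L'$-smooth, with $L'=\frac5{16}\mu<2\mu'$.

Put $X=VU$ and $A=X-\nabla\tilde f(X)/L'$. By smoothness,
$$\tilde f(Y)-\tilde f(X)\le\tfrac{L'}2\big(\|Y-A\|_F^2-\|X-A\|_F^2\big)\quad\text{for all }Y.$$
So $(U,V)$ is also a local minimum of $\|VU-A\|_F^2$ with $A$ fixed. Every local minimum of this function is global (Baldi and Hornik, 1989; Zhu et al., 2020). Since $M$ has rank at most $k$, we get $\|X-A\|_F\le\|M-A\|_F$. The contraction property of a gradient step now gives
$$\|X-M\|_F\le2\|A-M\|_F\le2(1-\mu'/L')\|X-M\|_F.$$
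The last factor is less than one. Hence $X=M$, and then $W=0$. ∎

For comparison, take $k=1$ and $f(X)=\frac12\sum_{i,j\le2}e_{ij}(X_{ij}-1)^2$, with $e_{11}=e_{22}=1$ and $e_{12}=e_{21}=\frac1{16}$. The rank-one matrix with diagonal entries $1$ and off-diagonal entries $-1$ has loss $\frac14$. If a matrix of rank at most one has $X_{12}=0$, then one of its diagonal entries vanishes and its loss is at least $\frac12$. Minimizing over matrices of rank at most one with $X_{12}\le0$ therefore gives a spurious local minimum of $f(VU)$.
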